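# LOCAL R-QUADRATIC CONVERGENCE OF A LAGRANGIAN ALGORITHM FOR ALMOST EVERY PERTURBATION OF A NONDIFFERENTIABLE CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithms of Rosen and Kreuser and of Robinson minimize a Lagrangian subject to linearized constraints. We apply them to convex programs whose functions need not be differentiable. Each constraint is linearized with an arbitrary subgradient, and the multipliers are updated from the subproblem, which is solved exactly. It is shown that for any convex functions, and for almost every linear cost term and right-hand side for which a solution exists, the major iterations converge locally at an R-quadratic rate. No smoothness, strict convexity or algebraic structure is assumed. Examples show that neither perturbation can be omitted.

## 1. INTRODUCTION

The Lagrangian algorithm of [Rosen, Kreuser, 72] takes its linearized constraints from cutting plane methods and its objective from penalty methods. Neither of those methods needs derivatives, and the Lagrangian subproblem still makes sense when subgradients replace gradients. It is therefore natural to ask whether its quadratic convergence depends on the constraints being differentiable.

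The existing proofs suggest that it does. Second derivatives are assumed by Rosen and Kreuser, in [Robinson, 72], and in the globally convergent version of [Friedlander, Saunders, 05]. The weakest smoothness hypothesis known to us is that of [Izmailov, Kurennoy, 13], where the gradients are Lipschitz continuous. These arguments use the fact that the constraint Jacobian changes little during a step. A matrix of subgradients can change by a fixed amount at every step.

Newton-type methods for nonsmooth problems depend on other structure, such as semismoothness of the optimality equations [Qi, Sun, 93] or a smooth track leading to the solution [Mifflin, Sagastizábal, 05]. For semialgebraic functions, an active smooth manifold exists after almost every linear perturbation [Bolte, Daniilidis, Lewis, 11], [Drusvyatskiy, Ioffe, Lewis, 16]. For general convex functions a strict complementarity property is still generic [Drusvyatskiy, Lewis, 11]. However, strong regularity can fail for every perturbation, as an example of Drusvyatskiy, Ioffe and Lewis shows.

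We prove that the algorithm needs none of this structure. Fix any convex objective and any finite convex constraint functions; their kinks may, for instance, be dense. For almost every linear cost term and right-hand side for which the problem is solvable, the error after $k$ major iterations is at most $(1/2)^{2^k}$, provided the start is close enough. This holds for every choice of subgradients.

The continuity of the Jacobian is replaced by an estimate which every convex function satisfies at almost every point (Lemmas 3.2 and 3.3). Its proof uses the cap covering argument of [Ewald, Larman, Rogers, 70] and [Bárány, Larman, 88], and the affine normalization of sections familiar from [Caffarelli, 90].

## 2. THE ALGORITHM AND ASSUMPTIONS

### 2.1 The Problem

For $c\in E^n$ and $b\in E^m$, the problem $P(c,b)$ is

$$\text{Min }\ \phi_0(x)-c'x\qquad\text{subject to}\qquad \phi_j(x)\le b_j,\quad j=1,\dots,m.$$

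A prime on a vector denotes the transpose, norms are Euclidean, and $\phi=(\phi_1,\dots,\phi_m)$.

### 2.2 Definitions

The Lagrangian is

$$\psi(x,\lambda)=\phi_0(x)-c'x+\lambda'(\phi(x)-b).$$

We call $(x,\lambda)$ a *Kuhn-Tucker pair* of $P(c,b)$ if $x$ minimizes $\psi(\cdot,\lambda)$ and

$$\lambda\ge0,\qquad \phi(x)\le b,\qquad \lambda'(\phi(x)-b)=0.$$

Given $x^k$ and subgradients $g_j\in\partial\phi_j(x^k)$, let $J=[g_1,\dots,g_m]$ and

$$h^k_j(x)=\phi_j(x^k)-b_j+g_j'(x-x^k).$$

Convexity gives $h^k(x)\le\phi(x)-b$.

### 2.3 The Algorithm

**Step 0:** Choose $x^0$ and $\lambda^0\ge0$.

**Step 1:** Choose any $g_j\in\partial\phi_j(x^k)$, $j=1,\dots,m$.

**Step 2:** Find a solution $x^{k+1}$, with multiplier vector $\mu$, of

$$\min_x\ \psi(x,\lambda^k)\quad\text{subject to}\quad
\begin{cases}h_j^k(x)=0&\text{if }\lambda^k_j>0,\\ h_j^k(x)\le0&\text{otherwise.}\end{cases}\tag{A}$$

**Step 3:** Set $\lambda^{k+1}=\lambda^k+\mu$ and return to Step 1.

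**Remark 2.3.1.** Subproblem (A) and this update appear in Section 5 of [Rosen, Kreuser, 72]. The least squares multiplier used elsewhere in that paper is unsuitable here; see Section 4.1.

**Remark 2.3.2.** In Robinson's form of the algorithm, $x^{k+1}$ and $\lambda^{k+1}$ are a solution and multiplier vector of

$$\min_x\ \psi(x,\lambda^k)-(\lambda^k)'h^k(x)\quad\text{subject to}\quad h^k(x)\le0.\tag{B}$$

We treat both forms. In each, $(x^{k+1},\lambda^{k+1})$ is a saddle point of

$$\ell(x,\omega)=\psi(x,\lambda^k)+(\omega-\lambda^k)'h^k(x)$$

over $x\in\operatorname{dom}\phi_0$ and $\omega\in\Omega$. For (B), $\Omega$ is the nonnegative orthant. For (A), only the $\omega_j$ with $\lambda_j^k=0$ are required to be nonnegative.

### 2.4 Assumptions

**2.4.1** The function $\phi_0:E^n\to(-\infty,+\infty]$ is closed, proper and convex.

**2.4.2** The functions $\phi_1,\dots,\phi_m:E^n\to E^1$ are convex.

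Constraints which are to be kept unchanged in the subproblem may be included in $\phi_0$. By 2.4.2, each $\partial\phi_j$ with $j\ge1$ is locally bounded and has a closed graph. For this and other standard facts of convex analysis, see [Rockafellar, Wets, 98].

## 3. CONVERGENCE THEOREM

*Under assumptions 2.4 there is a set $N\subset E^{n+m}$ of Lebesgue measure zero with the following property. If $(c,b)\notin N$ and $P(c,b)$ has an optimal solution, then it has exactly one Kuhn-Tucker pair $(x^*,\lambda^*)$. Moreover, there is $\rho>0$ for which the following holds.*

*Suppose $\lambda^0\ge0$ and*

$$\|(x^0,\lambda^0)-(x^*,\lambda^*)\|\le\rho.\tag{3.0.1}$$

*If form (A) is used, suppose also that $\lambda^0_j=0$ whenever $\phi_j(x^*)<b_j$. Then every subproblem has a solution and multipliers. However these and the subgradients are chosen, $\lambda^k\ge0$ and*

$$\|(x^k,\lambda^k)-(x^*,\lambda^*)\|\le\left(\tfrac12\right)^{2^k},\qquad k=0,1,2,\dots\tag{3.0.2}$$

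**Proof:** Six lemmas are needed. The first three concern an arbitrary continuously differentiable convex function $F$ on $E^d$. They will be applied to a function built from the problem.

Let

$$D(z,w)=F(z)-F(w)-\nabla F(w)'(z-w)\ \ge0.$$

Fix a closed ball $U$. For $w\in U$ and $s>0$ define the *section*

$$S(w,s)=\{z\in U\mid D(z,w)\le s\}.$$

This is a compact convex set with nonempty interior. Volume is denoted by $|\cdot|$, and $\kappa=4(d+1)$.

**Lemma 3.1:** *For each $s>0$ there are at most countably many points $w_i\in U$ such that every section $S(w,s)$ is contained in some $S(w_i,\kappa s)$, and*

$$\sum_i|S(w_i,\kappa s)|\le(2\kappa)^d|U|.$$

**Proof:** If a section $S$ has centroid $z_0$, call $\frac12(z_0+S)$ its *core*. By Minkowski's centroid inequality, $z_0-(S-z_0)/d\subset S$. Hence an affine function $a$ which is nonnegative on $S$ satisfies

$$\max_S a\le(d+1)a(z_0)\le2(d+1)a(z_1)\tag{3.1.1}$$

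for every $z_1$ in the core.

Choose a maximal family of sections $S(w_i,s)$ with disjoint cores. It is at most countable, since cores have positive volume. The core of any $S(w,s)$ meets that of some $S(w_i,s)$, say at $z_1$. The function

$$a(z)=D(z,w_i)-D(z,w)+s$$

is affine. On $S(w,s)$ it satisfies $a(z)\ge D(z,w_i)\ge0$, and $a(z_1)\le2s$. So 3.1.1 gives $S(w,s)\subset S(w_i,\kappa s)$.

By convexity, $S(w_i,\kappa s)\subset w_i+\kappa(S(w_i,s)-w_i)$. Its volume is therefore at most $(2\kappa)^d$ times that of the core of $S(w_i,s)$. These cores are disjoint subsets of $U$. ∎

**Lemma 3.2:** *For almost every $w^*\in U$, the following holds for all sufficiently small $s$, with $T=\log^2(1/s)$. If $S(w,s)$ is any section containing $w^*$, and $v$ is the difference of two of its points, then*

$$D(w^*+tv,w^*)\le T^2st^2,\qquad0\le t\le1/T.$$

**Proof:** First let $s=2^{-k}$ and $R=k^{3/2}$. Let $K=S(w_i,\kappa s)$ be one of the sets of Lemma 3.1. By John's theorem we may choose affine coordinates in which $K$ contains the unit ball and lies in the concentric ball of radius $d$. This changes neither $D$ nor ratios of volumes.

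Call $z\in K$ *good* for a coordinate vector $e$ if

$$D(z\pm te,z)\le2\kappa sR^2t^2,\qquad0\le t\le1/R.\tag{3.2.1}$$

The good points form a closed set. We claim that on each chord of $K$ parallel to $e$, the other points have total length at most $10/R$.

Identify the chord with $[\alpha,\beta]$. We may assume $\beta-\alpha>4/R$. Let $f$ be the restriction of $D(\cdot,w_i)$ to the chord, and $\dot f$ its derivative. Since $f$ is convex and $0\le f\le\kappa s$, we have $|\dot f|\le\kappa sR$ on $[\alpha+1/R,\beta-1/R]$. The measure $d\dot f$ thus has mass at most $2\kappa sR$ on this interval.

The Hardy-Littlewood inequality says that, for a measure of mass $M$ on the line, the centers of intervals on which its average density exceeds $\Lambda$ have total length at most $3M/\Lambda$. Take $\Lambda=\kappa sR^2$. Then all $u\in[\alpha+2/R,\beta-2/R]$ outside a set of length at most $6/R$ satisfy

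$$\dot f(u+t)-\dot f(u-t)\le2\kappa sR^2t,\qquad0\le t\le1/R.$$

The left side of 3.2.1 equals $f(u\pm t)-f(u)\mp t\dot f(u)$, which is at most $t$ times this difference. The claim follows.

By Fubini's theorem, the points which fail to be good for some coordinate vector occupy at most a fraction $C_d/R$ of $K$, where $C_d$ depends only on $d$. Let $z$ be any other point of $K$, and let $v\in K-K$. Then $v$ lies in the convex hull of the vectors $\pm2d^2e$. Since $D(\cdot,z)$ is convex,

$$D(z+tv,z)\le8\kappa d^4sR^2t^2,\qquad0\le t\le1/(2d^2R).\tag{3.2.2}$$

By Lemma 3.1, the points excluded from all the sets $K$ have total volume at most $C_d(2\kappa)^d|U|k^{-3/2}$. This is summable in $k$. By the Borel-Cantelli lemma, almost every $w^*$ is excluded for only finitely many $k$.

For such a $w^*$ and any small $s$, choose $k$ with $2^{-k-1}<s\le2^{-k}$. Apply 3.2.2 at height $2^{-k}$, with $z=w^*$, in a set $K\supset S(w,2^{-k})\supset S(w,s)$. The constants are absorbed because $T/R\to\infty$. ∎

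For such a point $w^*$ define $\eta(w)\ge0$ by

$$\eta(w)^2=D(w,w^*)+D(w^*,w)=(w-w^*)'(\nabla F(w)-\nabla F(w^*)).$$

Also let $\tau(\delta)=\delta\log^2(1/\delta)$, with $\tau(0)=0$.

**Lemma 3.3:** *Let $w^*$ be as in Lemma 3.2, and let $\delta>0$ be sufficiently small. Suppose that $w$ and $w+\nu$ lie in $U$, that $\nabla F(w+\nu)=\nabla F(w)$, and that $\eta(w)\le\delta$. Then for every $z$ with $\eta(z)\le\delta$,*

$$|\nu'(\nabla F(z)-\nabla F(w^*))|\le8\,\tau(\delta)\,\eta(z).$$

**Proof:** The equality of the gradients gives $D(w+\nu,w)=0$. Thus $S(w,\delta^2)$ contains $w$, $w+\nu$ and $w^*$. Lemma 3.2 therefore applies to $\pm\nu$, with $T=4\log^2(1/\delta)$.

For every $v$ we have

$$0\le D(w^*+v,z)=D(w^*+v,w^*)+D(w^*,z)-v'(\nabla F(z)-\nabla F(w^*)).$$

Taking $v=\pm t\nu$ gives

$$|\nu'(\nabla F(z)-\nabla F(w^*))|\le T^2\delta^2t+\eta(z)^2/t,\qquad0<t\le1/T.$$

Put $t=\eta(z)/(T\delta)$, or let $t\to0$ if $\eta(z)=0$. ∎

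We now construct $F$. Let $d=n+m$, and define the closed proper convex function

$$G(x,u)=\begin{cases}\phi_0(x)&\text{if }\phi(x)+u\le0,\\+\infty&\text{otherwise.}\end{cases}$$

Minimizing $G(x,u)-p'x-\lambda'u$ first over $u$ shows that

$$(p,\lambda)\in\partial G(x,-q)\iff(x,\lambda)\text{ is a Kuhn-Tucker pair of }P(p,q).$$

Let $F$ be the conjugate of $G+\frac12\|\cdot\|^2$. By the theorems of Moreau and Minty, $F$ is finite, convex and continuously differentiable. Every $w\in E^d$ has a unique decomposition

$$w=X+Y,\qquad X=(x,-q),\qquad Y=(p,\lambda)\in\partial G(X).$$

Here $X=\nabla F(w)$, and both $X$ and $Y$ are Lipschitz functions of $w$. The points $w=(x+p,\lambda-q)$ thus list all the Kuhn-Tucker pairs of all the problems $P(p,q)$.

**Lemma 3.4:** *For almost every $(c,b)$ such that $P(c,b)$ has an optimal solution, there is exactly one Kuhn-Tucker pair $(x^*,\lambda^*)$, and the following hold.*

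*(i) There is $L\ge1$ such that, for all $(p,q)$ near $(c,b)$, the problem $P(p,q)$ has a Kuhn-Tucker pair within $L\|(p-c,q-b)\|$ of $(x^*,\lambda^*)$.*

*(ii) For each $j$, either $\lambda_j^*>0$ or $\phi_j(x^*)<b_j$.*

*(iii) The point $w^*=(x^*+c,\lambda^*-b)$ has the property of Lemma 3.2 for every ball $U$ which contains it, is centered at the origin, and has integer radius.*

**Proof:** The right-hand sides which are feasible for some $x\in\operatorname{dom}\phi_0$ form a convex set. Its boundary has measure zero. In its interior Slater's condition holds, so every optimal solution belongs to a Kuhn-Tucker pair.

Consider the mapping which assigns to $(p,-q)$ the Kuhn-Tucker pairs of $P(p,q)$. It is monotone because $\partial G$ is. It is maximal because $(p,-q)+(x,\lambda)=w$ ranges over all of $E^d$. Its domain therefore lies between a convex set and the closure of that set, so almost every point of the domain is interior.

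By the theorem of [Mignot, 76], a maximal monotone mapping on $E^d$ is single valued and differentiable at almost every interior point of its domain. Differentiability means that all its values at nearby points agree with one affine function to first order. This gives uniqueness and (i).

The map $w\mapsto(p,q)$ is Lipschitz from $E^d$ to $E^d$, so it takes null sets to null sets. This gives (iii).

For (ii), consider the closed set of $w$ for which $\lambda_j=0$ and $\phi_j(x)=q_j$. Let $e_j$ be the $j$th unit vector of $E^m$. If $w$ is in this set and $t>0$, then $w-t(0,e_j)$ represents the same pair for $P(p,q+te_j)$, and so is not in the set. Each line parallel to $(0,e_j)$ thus meets the set at most once. The set is therefore null, and so is its image. ∎

Fix such a $(c,b)$, and write $w^*=X^*+Y^*$. Then

$$\eta(w)^2=\|X-X^*\|^2+(Y-Y^*)'(X-X^*).\tag{3.4.1}$$

The last term is nonnegative. Together with the Cauchy-Schwarz inequality, this gives

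$$\|X-X^*\|\le\eta(w)\le\|w-w^*\|.\tag{3.4.2}$$

Let $I=\{j\mid\lambda_j^*>0\}$. Define $q_j(x)=\phi_j(x)$ for $j\in I$, and $q_j(x)=b_j$ otherwise. We say that $w$ *lies over* $x$ if $\nabla F(w)=(x,-q(x))$. In particular, $w^*$ lies over $x^*$.

Consider one major iteration, from $(y,\lambda)$ to $(x^+,\lambda^+)$, with linearization $h$ and $\mu=\lambda^+-\lambda$. It is always understood that $\lambda\ge0$ and, for form (A), that $\lambda_j=0$ for $j\notin I$.

By (ii), we can fix a neighborhood of $(x^*,\lambda^*)$ in which the multipliers with $j\in I$ are positive and the constraints with $j\notin I$ hold strictly. Call the iteration *local* if both pairs lie in this neighborhood. Complementary slackness in the subproblem and $h\le\phi-b$ then give

$$h_j(x^+)=0\quad(j\in I),\qquad\lambda_j^+=0\quad(j\notin I).\tag{3.4.3}$$

The point $x^+$ minimizes $\phi_0(x)-(c-J\mu)'x+\lambda'\phi(x)$. If the iteration is local and $\lambda_j=0$ for $j\notin I$, then $(x^+,\lambda)$ is a Kuhn-Tucker pair of $P(c-J\mu,q(x^+))$. Hence the point

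$$w^+=X^++Y^+,\qquad X^+=(x^+,-q(x^+)),\qquad Y^+=(c-J\mu,\lambda)\tag{3.4.4}$$

lies over $x^+$.

In the first iteration of form (B), some $\lambda_j$ with $j\notin I$ may be positive. The sum rule for subdifferentials then supplies $\tilde g_j\in\partial\phi_j(x^+)$ such that subtracting $\sum_{j\notin I}\lambda_j(\tilde g_j,e_j)$ from $Y^+$ gives a point $w^+$ lying over $x^+$. In both cases, $w^+\to w^*$ as the two pairs tend to $(x^*,\lambda^*)$, uniformly in the choice of subgradients.

**Lemma 3.5:** *There are $C\ge1$ and $\delta_1>0$ with the following property. Consider a local iteration with $\lambda_j=0$ for $j\notin I$. Let $w$ lie over $y$, with $\|w-w^*\|\le1$, and put*

$$\theta=\eta(w)+\|\lambda-\lambda^*\|,\qquad\theta^+=\eta(w^+)+\|\lambda^+-\lambda^*\|.$$

*If $\theta\le\delta_1$ and $\theta^+\le\delta_1$, then*

$$\theta^+\le C\,\tau(\theta)\,\theta\le\theta/2.$$

**Proof:** Let $\delta=\max(\theta,\theta^+)$, which we may assume positive. The constants implied by $O(\cdot)$ below depend only on the problem. Note that $\|\mu\|\le2\delta$, and that $\mu_j=0$ for $j\notin I$.

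For $j\in I$ put $\nu_j=(g_j,e_j)$. The point $w$ represents a Kuhn-Tucker pair at $y$ for a problem in which constraint $j$ is active. The Kuhn-Tucker conditions still hold if we add $g_j$ to the cost vector $p$ and $1$ to the $j$th multiplier. Thus

$$\nabla F(w+\nu_j)=\nabla F(w).$$

Since $\|y-x^*\|\le1$, the $\nu_j$ are uniformly bounded. So one ball $U$ as in (iii) contains all possible $w$ and $w+\nu_j$. Lemma 3.3 gives

$$|\nu_j'(\nabla F(z)-X^*)|\le8\tau(\delta)\eta(z)\qquad\text{whenever }\eta(z)\le\delta.\tag{3.5.1}$$

Let $r=q(x^+)-b$ and $X=\nabla F(w)$. For $j\notin I$ we have $r_j=0$. For $j\in I$, 3.4.3 gives

$$r_j=\phi_j(x^+)-\phi_j(y)-g_j'(x^+-y)=\nu_j'(X-X^+).$$

Using 3.5.1 at $z=w$ and at $z=w^+$,

$$\|r\|=O(\tau(\delta)\delta).\tag{3.5.2}$$

Next, 3.4.4 may be written

$$X^+-X^*=(x^+-x^*,-r),\qquad Y^+=(c,\lambda^+)-\sum_{j\in I}\mu_j\nu_j.$$

Put $\xi=(x^+-x^*,\lambda^+-\lambda^*)$. By 3.4.2, both $\|\xi\|$ and $\|r\|$ are at most $\theta^+$. From 3.4.1,

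$$\eta(w^+)^2=\|x^+-x^*\|^2+\|r\|^2-(\lambda^+-\lambda^*)'r-\sum_{j\in I}\mu_j\nu_j'(X^+-X^*).$$

So 3.5.1 and 3.5.2 give

$$\eta(w^+)^2\le\|\xi\|^2+O(\tau(\delta)\delta\,\theta^+).\tag{3.5.3}$$

To bound $\xi$ we compare with a problem perturbed in the direction of $\xi$. Let $\gamma=1/(2L)$ and

$$\hat p=c+\gamma(x^+-x^*),\qquad\hat q=b-\gamma(\lambda^+-\lambda^*).$$

By (i), $P(\hat p,\hat q)$ has a Kuhn-Tucker pair $(\hat x,\hat\lambda)=(x^*,\lambda^*)+\hat\xi$ with $\|\hat\xi\|\le\|\xi\|/2$. Let $\hat w=\hat X+\hat Y$ represent it. Then $\hat w-w^*=\hat\xi+\gamma\xi$, so that

$$\eta(\hat w)\le\|\xi\|\le\theta^+.$$

Monotonicity of $\partial G$ gives

$$0\le(Y^+-\hat Y)'(X^+-\hat X)=-\gamma\,\xi'(\xi-\hat\xi)-(\lambda^+-\hat\lambda)'r-\sum_{j\in I}\mu_j\nu_j'(X^+-\hat X).$$

The first term on the right is at most $-\gamma\|\xi\|^2/2$. To the second we apply 3.5.2 and $\|\lambda^+-\hat\lambda\|\le2\theta^+$. To the third we apply 3.5.1 at $z=w^+$ and at $z=\hat w$. The result is

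$$\|\xi\|^2=O(\tau(\delta)\delta\,\theta^+).\tag{3.5.4}$$

Since $(\theta^+)^2\le2\eta(w^+)^2+2\|\xi\|^2$, 3.5.3 and 3.5.4 give

$$\theta^+\le C\tau(\delta)\delta.$$

Decrease $\delta_1$ until $C\tau\le1/2$ on $[0,\delta_1]$. Then $\theta^+\le\delta/2$, and hence $\delta=\theta$. ∎

**Lemma 3.6:** *Let $\varepsilon>0$. If $(y,\lambda)$ is sufficiently close to $(x^*,\lambda^*)$, then for every choice of subgradients $\ell$ has a saddle point, and all its saddle points lie in*

$$Q=\{(x,\omega)\mid\|x-x^*\|\le\varepsilon,\ \|\omega-\lambda^*\|\le\varepsilon,\ \omega\in\Omega\}.$$

**Proof:** For each form of the algorithm, $\Omega$ is the same for all $\lambda$ near $\lambda^*$ under consideration. We use two consequences of convexity. The saddle points, either unrestricted or relative to $Q$, form a convex set. Also, a saddle point relative to $Q$ at which both norm inequalities are strict is an unrestricted saddle point.

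First let $(y,\lambda)=(x^*,\lambda^*)$, with any subgradients. Then $(x^*,\lambda^*)$ is a saddle point. Lemma 3.5, with $w=w^*$ and $\theta=0$, shows that no other is near it. It is therefore the only saddle point relative to $Q$.

Now suppose the lemma fails along a sequence $(y^i,\lambda^i)\to(x^*,\lambda^*)$, with functions $\ell^i$. On a subsequence the chosen subgradients converge to subgradients at $x^*$. These define a function $\ell^*$ of the kind just considered. Each of these functions is $\phi_0(x)$ plus a continuous function, and the continuous parts converge uniformly on $Q$.

By the minimax theorem, $\ell^i$ has saddle points relative to $Q$. Since $\phi_0$ is closed, any limit of such points is a saddle point of $\ell^*$ relative to $Q$, and so equals $(x^*,\lambda^*)$. For large $i$, all the relative saddle points of $\ell^i$ therefore lie within $\varepsilon/2$ of $(x^*,\lambda^*)$. They are then unrestricted saddle points.

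If $\ell^i$ also had a saddle point outside $Q$, the segment joining it to one of these would contain a saddle point in $Q$ at distance at least $\varepsilon$ from $(x^*,\lambda^*)$. This is impossible. So the conclusion holds for large $i$, a contradiction. ∎

We can now finish the proof of the theorem. By Lemma 3.6, there is $\delta_2\le\delta_1$ such that every iteration starting within $\delta_2$ of $(x^*,\lambda^*)$ is defined, is local, and satisfies

$$\|w^+-w^*\|\le1,\qquad\theta^+\le\delta_1.$$

Take $\delta_2$ also so small that $\log(1/\delta_2)\ge8C$.

For $k\ge1$, let $w^k$ be the point over $x^k$ produced by the preceding iteration, and put $\theta_k=\eta(w^k)+\|\lambda^k-\lambda^*\|$. By 3.4.2,

$$\|(x^k,\lambda^k)-(x^*,\lambda^*)\|\le\theta_k.$$

Using Lemma 3.6 again, choose $\rho\le\delta_2$ so that 3.0.1 implies $\theta_1\le\delta_2$. Induction with 3.4.3 and Lemma 3.5 shows that all iterations are local, that $\lambda^k\ge0$, and that

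$$\theta_{k+1}\le C\theta_k^2\log^2(1/\theta_k)\le\theta_k/2,\qquad k\ge1.\tag{3.6.1}$$

The function $\sigma(\theta)=\theta\log^3(1/\theta)$, with $\sigma(0)=0$, is increasing on $[0,\delta_2]$ and satisfies $\theta\le\sigma(\theta)\le1/4$ there. If $\theta_k=0$ then $\theta_{k+1}=0$. Otherwise 3.6.1 gives

$$\sigma(\theta_{k+1})\le8C\theta_k^2\log^5(1/\theta_k)\le\sigma(\theta_k)^2.$$

Hence $\theta_k\le(1/4)^{2^{k-1}}$, which is 3.0.2 for $k\ge1$. For $k=0$ it holds because $\rho\le1/2$. ∎

## 4. NUMERICAL EXAMPLE AND EXCEPTIONAL CASES

### 4.1 A solution on a curved kink

Consider

$$\min\{-x_1\mid x_1+\max(x_2,\ x_1^2-x_2)\le0\},$$

for which $x^*=(0,0)$ and $\lambda^*=1$. The constraint is nondifferentiable along the parabola $x_2=x_1^2/2$.

At $x^k=(t_k,t_k^2/2)$ choose the subgradient $(1+2t_k,-1)$. The optimality conditions of the subproblem are satisfied by the point of the parabola and the multiplier given by

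$$t_{k+1}=1+2t_k-\sqrt{(1+2t_k)^2-2t_k^2},\qquad\mu=\frac{1-\lambda^k(1+t_{k+1})}{1+2t_k-t_{k+1}},$$

provided $|\mu|\le\lambda^k$. These formulas give the following values.

| $k$ | $x_1^k$ | $\lambda^*-\lambda^k$ |
|---|---|---|
| 0 | $2.00\times10^{-1}$ | $2.00\times10^{-1}$ |
| 1 | $2.89\times10^{-2}$ | $7.10\times10^{-2}$ |
| 2 | $7.88\times10^{-4}$ | $4.52\times10^{-3}$ |
| 3 | $6.20\times10^{-7}$ | $7.72\times10^{-6}$ |
| 4 | $3.85\times10^{-13}$ | $9.97\times10^{-12}$ |

The chosen subgradients tend to $(1,-1)$, while the one which certifies optimality is $(1,0)$. The least squares multiplier computed from them tends to $1/2$ instead of $\lambda^*$. This is why Step 3 takes the multiplier from the subproblem.

### 4.2 Perturbing the cost alone is not enough

Let $n=m=1$, $\phi_0=0$, $\phi_1(x)=x+|x|^{3/2}$ and $b=0$. For every $c>0$ we have $x^*=0$ and $\lambda^*=c$. Near this pair, $x^{k+1}$ is the Newton iterate for $\phi_1(x)=0$. For $x^k>0$,

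$$x^{k+1}=\frac{(x^k)^{3/2}}{2+3(x^k)^{1/2}},$$

so the order is exactly $3/2$.

### 4.3 Perturbing the right-hand side alone is not enough

Let $n=3$, $m=1$, $\phi_0(x)=\frac12\|x\|^2$, $c=(1,0,0)$ and

$$\phi_1(x)=x_1+\max(0,\ 2|x_3|-x_2).$$

For every $b<1$ we have $x^*=(b,0,0)$ and $\lambda^*=1-b$. Start at $x^*$ with $\lambda^0$ slightly below $\lambda^*$, and choose the subgradient $(1,-1,2)$. The subproblem gives

$$\mu=\tfrac5{21}(\lambda^*-\lambda^0),\qquad x^1=\left(1-\lambda^0-\mu,\ \tfrac85\mu,\ -\tfrac45\mu\right).$$

At $x^1$ the vector $(1,-1,-2)$ is a subgradient. With this choice the calculation repeats, with the sign of $x_3$ reversed. Continuing in this way,

$$\lambda^*-\lambda^k=\left(\tfrac{16}{21}\right)^k(\lambda^*-\lambda^0),$$

and convergence is only linear.

## 5. EXTENSION AND COMPARISON

The need for a good starting point can be removed by the two-phase device of [Rosen, 78] and [Best, Bräuninger, Ritter, Robinson, 81]. Let $(c,b)$ be as in the theorem. Take any sequence of pairs with nonnegative multipliers which converges to $(x^*,\lambda^*)$. The proximal method of multipliers with a fixed parameter produces such a sequence from any start [Rockafellar, 76].

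Begin a run of form (B) from each pair in turn. Abandon the run if a subproblem has no saddle point, or if

$$\|(x^{k+1},\lambda^{k+1})-(x^k,\lambda^k)\|>2^{-k}.$$

*Then only finitely many runs are abandoned, and the last run converges R-quadratically to $(x^*,\lambda^*)$.*

Indeed, by 3.0.2 a run which starts within $\rho$ of $(x^*,\lambda^*)$ is never abandoned. So some run is infinite, and its iterates form a Cauchy sequence. Along it, $x^{k+1}$ minimizes $\psi(x,\lambda^k)+(\lambda^{k+1}-\lambda^k)'h^k(x)$, and

$$h^k(x^{k+1})\le0,\qquad(\lambda^{k+1})'h^k(x^{k+1})=0.$$

The subgradients are bounded and $\phi_0$ is closed, so the limit is a Kuhn-Tucker pair. By uniqueness it is $(x^*,\lambda^*)$, and the theorem applies from some iteration on.

We now compare the theorem with earlier results. Rosen and Kreuser bound the gradient of the Lagrangian by $\|J(x^k)-J(x^{k-1})\|\,\|\mu^k\|$. For smooth constraints this is a product of two small factors, but here the first factor need not be small. Estimate 3.5.1 takes its place. It says that for each active constraint, and every subgradient $g_j$ at the current iterate, the vector $(g_j,e_j)$ is almost orthogonal to the displacements $X-X^*$ of solutions of nearby problems. The Lagrangian objective makes each iterate a solution of such a problem.

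The stability given by Mignot's theorem is the hypothesis under which [Rockafellar, 76] proves linear convergence of the proximal method of multipliers. That rate becomes superlinear when the penalty parameter tends to infinity. In the algorithm studied here, the coefficients of the constraints in the objective stay bounded.

The closest geometric result is that of [Larman, 71]: the relative boundaries of the faces of a convex body form a set of surface measure zero. Drusvyatskiy and Lewis deduce from it that almost no vector lies on the relative boundary of a subdifferential of a given convex function. Lemma 3.2 is a quantitative statement of the same kind, with sections in place of faces. It adds a quadratic bound, and this bound produces the rate.

The result has two limitations. It counts major iterations only, and the subproblems remain nondifferentiable. Also, the radius $\rho$ depends on $(c,b)$, and we give no computable test for it such as Rosen and Kreuser give in the smooth case. The logarithm in 3.6.1 does not affect 3.0.2, and we do not know whether it can be removed.
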